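\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[hidelinks]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\DeclareMathOperator*{\argmin}{arg\,min}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\Ber}{Ber}
\newcommand{\cQ}{\mathcal Q}
\newcommand{\ip}[1]{\langle #1\rangle}
\newcommand{\defeq}{\stackrel{\text{def}}{=}}
\newcommand{\head}[1]{\smallskip\noindent\textbf{#1:}}

\title{A Short Convergence Proof for Locally Adaptive\\
Boosting Variational Inference}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Boosting Variational Inference refines a posterior approximation one mixture
component at a time. Dresdner et al.\ (2021) choose the mixture weights by
approximate backtracking and bound the error by the average of the local
curvature estimates. Their proof is a primal-dual argument. We obtain the same
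bound from one telescoping sum, with no dual sequence. The original argument
also needs all $t$ steps to have Monte-Carlo tolerance $\varepsilon_0/t^2$. A
short induction shows that tolerance $\varepsilon_0/k^2$ at step $k$ is enough,
with the same constants. Like the original work, we assume that accepted steps
satisfy the sufficient decrease condition. If only its noisy test is passed, one
constant in the bound must double, and we prove a bound for that case as well.
\end{abstract}

\section{Introduction}

In Bayesian inference the posterior $p(z)=p(z\mid X)$ is rarely available in
closed form. Variational Inference (VI) replaces it with the member of a
tractable family $\cQ$ that is nearest in Kullback-Leibler (KL) divergence.
Boosting VI searches among all finite mixtures of such densities:
\begin{equation}
  q^*\in\argmin_{q\in\conv(\cQ)}
  \left\{ f(q)\defeq D^{KL}(q\,\|\,p)=\int q(z)\ln\frac{q(z)}{p(z)}\,dz\right\}.
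\end{equation}

Dresdner, Shekhar, Pedregosa, Locatello and R\"atsch \cite{dresdner} set the
weight of each new component by minimizing a quadratic model of $f$ built from
Monte-Carlo estimates. Their main theorem states that after $t$ steps
\begin{equation}\label{eq:target}
  f(q_t)-f(q^*)\le
  \frac{4(1-\delta)}{t\delta(t\delta+1)}E_0
  +\frac{2\overline C_t}{\delta(t\delta+1)}
  +\frac{2\varepsilon_0}{t}.
\end{equation}
Here $E_0$ is the initial duality gap, $\overline C_t$ is the average curvature
of the models, $\delta$ is the quality of the selected components, and
$\varepsilon_0/t^2$ is the Monte-Carlo tolerance.

The tolerance can be read in two ways. In the proof in \cite{dresdner} it is
\emph{constant}: when the recursion is unrolled, each of the $t$ steps is given
the tolerance $\varepsilon_0/t^2$. In the surrounding text it is
\emph{decreasing}: step $k$ has tolerance $\varepsilon_0/k^2$. The second
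reading is the stronger statement, and that proof does not cover it.

This paper makes three \textbf{contributions}:
\begin{enumerate}
\item We prove \eqref{eq:target} for constant tolerance in a few lines. The
argument rests on the inequality $r(r-2\delta)\le(r-\delta)^2$.
\item We prove \eqref{eq:target} for decreasing tolerance, for every $t\ge1$ and
every $\delta\in(0,1]$, by one induction.
\item We show that \eqref{eq:target} fails without the sufficient decrease
guarantee assumed in \cite{dresdner}, and give a bound that holds without it.
\end{enumerate}

\section{Related work}

\begin{table}[t]
\centering\small
\begin{tabular}{rccc}
 & average curvature & Monte-Carlo tolerance & dual sequences\\
\midrule
Lacoste-Julien et al.\ \cite{bcfw} & no & not treated & not used\\
Pedregosa et al.\ \cite{pedregosa} & yes & not treated & used\\
Dresdner et al.\ \cite{dresdner} & yes & constant & used\\
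\textbf{This work} & yes & constant or decreasing & not used
\end{tabular}
\caption{Proofs of the $\mathcal O(1/t)$ rate for the objective value with
components of quality $\delta$.}\label{tab:related}
\end{table}

Boosting VI was introduced in \cite{guo,miller} and analyzed as a Frank-Wolfe
method in \cite{locatello1,locatello2}. The closest predecessor of
\eqref{eq:target} is Theorem~3 of Pedregosa et al.\ \cite{pedregosa}, whose
proof is adapted in \cite{dresdner}. That theorem controls a primal-dual gap,
which is more than \eqref{eq:target} asks for.

The standard primal analysis of Frank-Wolfe is an induction on a one-step
recursion \cite{jaggi}. Lacoste-Julien et al.\ \cite{bcfw} extend it to
components of quality $\delta$ with the comparison step $2/(\delta k+2)$. Their
bound uses one global curvature, and its initial error decays as $1/t$, so it
does not give \eqref{eq:target}. Freund and Grigas \cite{freund} sum the
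recursion with general weights and allow inexact gradients; see also \cite{hu}.
Local curvature estimates without backtracking are studied in \cite{giang}.

We take the recursion and the comparison step from \cite{jaggi,bcfw}. Weighting
by the inverse square of the step is familiar from accelerated gradient methods
\cite{tseng}. Our first proof shows that these known devices suffice for
\eqref{eq:target}. We have not seen the argument for decreasing tolerance
elsewhere. Table~\ref{tab:related} compares the proofs.

\section{Boosting Variational Inference}

Write $\ip{a,b}=\int a(z)b(z)\,dz$, and assume that the integrals below are
finite. Up to an additive constant, which cancels against differences of
densities, $\nabla f(q)=\ln(q/p)$. With this choice $f(q)=\ip{q,\nabla f(q)}$.
Any entropy constraint on the components is taken to be part of $\cQ$.

We number the steps from $1$, so that $\varepsilon_0/k^2$ is always defined and
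the first step has the initial tolerance $\varepsilon_0$. Starting from
$q_0\in\cQ$, step $k$ selects $s_k\in\cQ$ and $\gamma_k\in[0,1]$ and sets
\[
  q_k=q_{k-1}+\gamma_k(s_k-q_{k-1}).
\]

\head{Selecting the next component}
The components have quality $\delta\in(0,1]$ in the sense of
\cite{pedregosa,dresdner}:
\begin{equation}\label{eq:oracle}
  g_k\defeq\ip{q_{k-1}-s_k,\nabla f(q_{k-1})}\ \ge\ \delta\,G(q_{k-1}),
  \qquad G(q)\defeq\sup_{s\in\cQ}\ip{q-s,\nabla f(q)}.
\end{equation}
The initial gap is $E_0=G(q_0)$. Appendix~\ref{app:facts} checks that $G$ is the
gap that \cite{dresdner} defines through the dual objective.

\section{Local Boosting Variational Inference}\label{sec:local}

\head{Notation}
Backtracking supplies a curvature estimate $C_k>0$, and
$\overline C_t=\frac1t\sum_{k=1}^tC_k$. The model at step $k$ is
\[
  Q_k(\xi)\defeq f(q_{k-1})-\xi g_k+\tfrac12C_k\xi^2 .
\]
Hats denote Monte-Carlo estimates, and $\widehat Q_k$ is the model formed from
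$\widehat f(q_{k-1})$ and $\widehat g_k$. The step-size is
\begin{equation}\label{eq:step}
  \gamma_k=\argmin_{\xi\in[0,1]}\widehat Q_k(\xi)
  =\min\{\max\{\widehat g_k/C_k,0\},1\}.
\end{equation}

\head{Assumption}
As in \cite[Eq.~(6)]{dresdner}, at step $k$ each expectation
$\ip{s,\nabla f(q)}$ with $s\in\cQ$ and $q\in\conv(\cQ)$ is estimated to within
a tolerance $\varepsilon_k$. An expectation under a mixture is estimated by the
weighted average of the estimates for its components.

\head{Accepting a step}
The backtracking loop increases $C_k$ until the step passes the test
\begin{equation}\label{eq:test}
  \widehat f(q_k)\le\widehat Q_k(\gamma_k)+2\varepsilon_k .
\end{equation}
In \cite[Eq.~(12)]{dresdner} the sample is assumed large enough to guarantee the
\emph{sufficient decrease condition}
\begin{equation}\label{eq:decrease}
  f(q_k)\le Q_k(\gamma_k).
\end{equation}
We treat \eqref{eq:test} and \eqref{eq:decrease} separately, and use nothing
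else about how $C_k$ is found. Say that step $k$ has \emph{slack} $e_k\ge0$ if
\begin{equation}\label{eq:slack}
  f(q_k)\le Q_k(\xi)+e_k\qquad\text{for all }\xi\in[0,1].
\end{equation}
Lemma~\ref{lem:step} shows that \eqref{eq:decrease} gives slack $2\varepsilon_k$
and that \eqref{eq:test} gives slack $4\varepsilon_k$.

\section{Convergence Analysis}

Both theorems concern the iterates just described, for any $t\ge1$. The first
contains the statement established by the proof in \cite{dresdner}, which starts
from \eqref{eq:slack} with $e_k=2\varepsilon_0/t^2$.

\begin{theorem}\label{thm:main}
Let steps $1,\dots,t$ have slacks $e_1,\dots,e_t$, and put $r_k=2+\delta(k-1)$.
Then
\begin{equation}\label{eq:main}
  f(q_t)-f(q^*)\le\frac{4(1-\delta)E_0+2t\overline C_t}{r_t^2}
  +\sum_{k=1}^t\frac{r_k^2}{r_t^2}\,e_k .
\end{equation}
Hence \eqref{eq:target} holds if $e_k\le2\varepsilon_0/t^2$ for all $k\le t$. In
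particular, it holds if every step satisfies \eqref{eq:decrease} and has
tolerance $\varepsilon_0/t^2$.
\end{theorem}

The second theorem covers the stronger reading, in which the number of steps
need not be known in advance.

\begin{theorem}\label{thm:decreasing}
Let each step $k\le t$ satisfy \eqref{eq:decrease} and have tolerance
$\varepsilon_k=\varepsilon_0/k^2$. Then
\begin{equation}\label{eq:decreasing}
  f(q_t)-f(q^*)\le\frac{4(1-\delta)E_0+2t\overline C_t}{(t\delta+\frac12)^2}
  +\frac{2\varepsilon_0}{t},
\end{equation}
and hence \eqref{eq:target} holds.
\end{theorem}

The proofs are in Appendix~\ref{app:proofs}. Neither uses the other.

\subsection{Discussion}

The proof in \cite{dresdner} tracks an average of dual values and an average of
gradients, and compares them by an induction that uses concavity of the dual
objective. It also introduces weights $a_t$ and comparison steps $\xi_t$, and
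separately estimates $a_{t+1}\xi_t^2$, $1/a_t$, $\sum_i a_i$ and $a_0/a_t$.

Theorem~\ref{thm:main} removes both parts. Convexity bounds the slope $g_k$
below by $\delta$ times the current error, so no dual quantity is tracked. With
the weights $r_k^2$, each $C_k$ receives the coefficient $2$ and the initial
error receives $4(1-\delta)$. These are already the constants in
\eqref{eq:target}.

The same theorem applies when only the test \eqref{eq:test} is known to hold.
For constant tolerance it gives \eqref{eq:target} with last term
$4\varepsilon_0/t$. No smaller constant than $4$ is valid for all $t$
(Appendix~\ref{app:examples}). For decreasing tolerance we have
$\sum_{k\le t}r_k^2/k^2\le\sum_{k\le t}(\delta+2/k)^2\le\delta^2t+4(3+\ln t)$,
so \eqref{eq:target} holds with last term
\[
  \frac{4\varepsilon_0}{t}+\frac{16\varepsilon_0(3+\ln t)}{(t\delta+1)^2}.
\]

\head{Limitations}
The algorithm in \cite{dresdner} may abandon backtracking and take a predefined
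step. Neither its proof nor ours covers such steps, and \eqref{eq:target} is
false if they are allowed (Appendix~\ref{app:examples}). The original proof
treats the plain update and refers to \cite{pedregosa} for the corrective
variants, where only the so-called good steps are counted.
Appendix~\ref{app:corrective} extends Theorem~\ref{thm:main} in the same sense.
We do not estimate how many samples a given tolerance requires.

\section{Conclusion}

The convergence bound for locally adaptive Boosting VI follows from convexity
and one telescoping sum. A short induction gives the same constants when the
Monte-Carlo tolerance decreases along the run. Neither argument needs duality or
a global bound on the curvature.

\appendix

\section{Corrective Variants}\label{app:corrective}

This extension uses the notation of Appendix~\ref{app:proofs} and is not needed
for either theorem.

The away-steps and pair-wise variants move along another direction $d_k$ and
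minimize its estimated model $\widehat Q_k^d$ over an interval
$[0,\gamma_k^{\max}]$. When $d_k$ is selected with the estimates of step $k$,
its estimated slope is at least $\widehat g_k$. Indeed, away-steps chooses the
steeper of the plain and away directions. Pair-wise takes weight from the
component $v$ with the largest estimate of $\ip{v,\nabla f(q_{k-1})}$, and this
is at least the weighted average $\widehat f(q_{k-1})$. Thus
$\widehat Q_k^d\le\widehat Q_k$ on $[0,1]$.

Following \cite{variants,pedregosa}, call a step \emph{bad} if
$\gamma_k=\gamma_k^{\max}<1$ and \emph{good} otherwise. Suppose every step
passes \eqref{eq:test} with $\widehat Q_k^d$ in place of $\widehat Q_k$. On a
good step, convexity gives
$\widehat Q_k^d(\gamma_k)\le\widehat Q_k^d(\xi)\le\widehat Q_k(\xi)$ for all
$\xi\in[0,1]$, so the proof of Lemma~\ref{lem:step}(b) gives slack
$4\varepsilon_k$. On a bad step the same chain holds at $\xi=0$ and gives
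$h_k\le h_{k-1}+4\varepsilon_k$. Add each such increase to the error term of the
next good step, or to the final bound if there is none. Applying the proof of
Theorem~\ref{thm:main} to the $N\ge1$ good steps gives
\[
  h_t\le\frac{4(1-\delta)E_0+2\sum_{k\text{ good}}C_k}{(N\delta+1)^2}
  +4\sum_{k=1}^t\varepsilon_k .
\]
If \eqref{eq:decrease} holds for the model along $d_k$, the true slope along
$d_k$ is at least $g_k$, and $\gamma_k^{\max}\le1$, then the proof of
Lemma~\ref{lem:step}(a) applies to that model. The last term is then
$2\sum_k\varepsilon_k$, which equals $2\varepsilon_0/t$ for constant tolerance.

\section{Proofs}\label{app:proofs}

\subsection{Definitions}

Put
\[
  h_k\defeq f(q_k)-f(q^*)\ge0,\qquad
  A_t\defeq4(1-\delta)E_0+2\sum_{k=1}^tC_k .
\]
The bound \eqref{eq:target} then reads
$h_t\le A_t/\big(t\delta(t\delta+1)\big)+2\varepsilon_0/t$.

\subsection{Known facts}\label{app:facts}

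Convexity of $f$ gives $G(q)\ge\ip{q-q^*,\nabla f(q)}\ge f(q)-f(q^*)$. Hence
$h_0\le E_0$, and \eqref{eq:oracle} gives $g_k\ge\delta h_{k-1}$. A step with
slack $e_k$ therefore satisfies
\begin{equation}\label{eq:rec}
  h_k\le(1-\delta\xi)h_{k-1}+\tfrac12C_k\xi^2+e_k
  \qquad\text{for all }\xi\in[0,1].
\end{equation}

The gap is written in \cite{dresdner} as $f(q)-\psi(\nabla f(q))$, where
$\psi(u)=\inf_{s\in\cQ}\ip{s,u}-\sup_{q'}\{\ip{q',u}-f(q')\}$. For
$u=\nabla f(q)$ the supremum is attained at $q'=q$, so this gap equals $G(q)$.
This observation serves only to match notation.

\subsection{Approximate backtracking}

\begin{lemma}\label{lem:step}
Let $\xi\in[0,1]$.
\begin{enumerate}
\item[(a)] If \eqref{eq:decrease} holds, then $f(q_k)\le Q_k(\xi)+L_k(\xi)$,
where
\[
  L_k(\xi)\defeq2\varepsilon_k|\gamma_k-\xi|-\tfrac12C_k(\gamma_k-\xi)^2
  \le2\varepsilon_k .
\]
\item[(b)] If \eqref{eq:test} holds, then $f(q_k)\le Q_k(\xi)+4\varepsilon_k$.
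\end{enumerate}
\end{lemma}

\begin{proof}
An expectation under a mixture is estimated to within $\varepsilon_k$, by
averaging. Both $f(q_k)$ and
$Q_k(\xi)-\frac12C_k\xi^2=\ip{(1-\xi)q_{k-1}+\xi s_k,\nabla f(q_{k-1})}$ are
such expectations. The slope $g_k$ is a difference of two, so
$|\widehat g_k-g_k|\le2\varepsilon_k$.

(a) Since $\gamma_k$ minimizes the quadratic $\widehat Q_k$ on $[0,1]$, we have
$\widehat Q_k(\xi)\ge\widehat Q_k(\gamma_k)+\frac12C_k(\gamma_k-\xi)^2$. Thus
\[
  Q_k(\gamma_k)-Q_k(\xi)
  =\widehat Q_k(\gamma_k)-\widehat Q_k(\xi)+(\gamma_k-\xi)(\widehat g_k-g_k)
  \le L_k(\xi).
\]

(b) We have
$f(q_k)\le\widehat f(q_k)+\varepsilon_k
\le\widehat Q_k(\gamma_k)+3\varepsilon_k
\le\widehat Q_k(\xi)+3\varepsilon_k\le Q_k(\xi)+4\varepsilon_k$.
\end{proof}

\subsection{Main result}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Take $\xi=2/r_k\le1$ in \eqref{eq:rec} and multiply by $r_k^2$:
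\[
  r_k^2h_k\le r_k(r_k-2\delta)\,h_{k-1}+2C_k+r_k^2e_k .
\]
The coefficient of $h_{k-1}$ is $4(1-\delta)$ for $k=1$, and at most
$(r_k-\delta)^2=r_{k-1}^2$ for $k\ge2$. Summing over $k$ gives
$r_t^2h_t\le A_t+\sum_kr_k^2e_k$, which is \eqref{eq:main}. The bound
\eqref{eq:target} follows because $r_t\ge t\delta+1$ and $r_k\le r_t$, and the
last assertion follows from Lemma~\ref{lem:step}(a).
\end{proof}

\subsection{Decreasing tolerance}

\begin{proof}[Proof of Theorem~\ref{thm:decreasing}]
Write $\rho=t\delta+\frac12$ and $\beta=2\varepsilon_0/t^2$. We prove
$h_t\le A_t/\rho^2+t\beta$ by induction on $t$. This is \eqref{eq:decreasing},
and it implies \eqref{eq:target} because $\rho^2>t\delta(t\delta+1)$. By
\eqref{eq:decrease} and $g_k\ge0$, every step satisfies
\begin{equation}\label{eq:rise}
  h_k\le h_{k-1}+\tfrac12C_k\gamma_k^2 .
\end{equation}

Suppose first that $\rho\le2$, which includes $t=1$. Use \eqref{eq:rise} for the
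steps before $t$, and \eqref{eq:rec} with $\xi=1$ and slack $\beta$ for step
$t$. This gives $h_t\le A_t/4+\beta$, which is enough.

Now let $\rho>2$, so that $t\delta>\frac32$. Put $\xi=2/\rho<1$ and
$\kappa=1-\xi/2>\frac12$. If $C_t<\beta$ and $\gamma_t<\xi/2$, the error is
already small. Indeed, \eqref{eq:step} gives $\widehat g_t\le C_t\gamma_t$, so
\[
  \delta h_{t-1}\le g_t\le C_t\gamma_t+\beta\le\tfrac32\beta\le t\delta\beta,
\]
and \eqref{eq:rise} yields $h_t\le t\beta+2C_t/\rho^2\le t\beta+A_t/\rho^2$.

In the remaining case $L_t(\xi)\le\kappa\beta$. For if $C_t\ge\beta$, then
$L_t(\xi)\le\beta^2/(2C_t)\le\beta/2$; and if $\gamma_t\ge\xi/2$, then
$\gamma_t$ and $\xi$ both lie in $[\xi/2,1]$, an interval of length $\kappa$.
Lemma~\ref{lem:step}(a), the bound $g_t\ge\delta h_{t-1}$ and the induction
hypothesis give
\[
  h_t\le(1-\delta\xi)\left(\frac{A_{t-1}}{(\rho-\delta)^2}
  +\frac{2\varepsilon_0}{t-1}\right)+\frac{2C_t}{\rho^2}
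  +\frac{2\varepsilon_0\kappa}{t^2}.
\]
Since $1-\delta\xi\le(\rho-\delta)^2/\rho^2$, the terms without $\varepsilon_0$
sum to at most $A_t/\rho^2$. Since $t\delta\xi=1+\kappa$,
\[
  \frac{1-\delta\xi}{t-1}+\frac{\kappa}{t^2}
  =\frac1t-\frac{\kappa}{t(t-1)}+\frac{\kappa}{t^2}\le\frac1t,
\]
so the other terms sum to at most $2\varepsilon_0/t=t\beta$.
\end{proof}

\section{Detailed results}\label{app:examples}

Three examples explain the hypotheses. All use Bernoulli laws, which may be
regarded as piecewise constant densities, and all have $\delta=1$. In the first
two, $p=q_0=\Ber(3/4)$, $s_1=\Ber(1/2)$ and $\cQ=\{q_0,s_1\}$. Then
$\nabla f(q_0)=0$, so \eqref{eq:oracle} holds at the first step. Put
$K=f(s_1)>0$. At $t=1$, the bound \eqref{eq:target} asserts that
$h_1\le C_1+2\varepsilon_0$.

\subsection{The test without sufficient decrease}

Let the first trial curvature be $C_1\in(0,K)$ and let $\varepsilon_0=(K+C_1)/4$.
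Estimate $f(q_0)=0$ by $\varepsilon_0$, estimate $\ip{s_1,\nabla f(q_0)}=0$ by
$\varepsilon_0-C_1$, and estimate $f(s_1)$ by $K-\varepsilon_0$. Each error is
at most $\varepsilon_0$. Then $\widehat g_1=C_1$ and $\gamma_1=1$. The test
\eqref{eq:test} reads $3\varepsilon_0-C_1\le3\varepsilon_0-C_1/2$ and is passed,
while $h_1=4\varepsilon_0-C_1$. Letting $C_1\to0$ shows that, under
\eqref{eq:test} alone, the coefficient of $\varepsilon_0/t$ cannot be less
than~$4$.

\subsection{Early termination of backtracking}

Let $\varepsilon_0=K/5$, estimate $f(q_0)$ by $\varepsilon_0$, and let the other
estimates be exact. Choose the initial curvature so small that all the finitely
many permitted trial values are at most $\varepsilon_0$. Every trial then
proposes the step-size $1$ and fails \eqref{eq:test}. The predefined size of the
first step is also $1$, so $h_1=5\varepsilon_0>C_1+2\varepsilon_0$.

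\subsection{Numbering of the tolerances}

One could instead give tolerance $\varepsilon_0$ to the first step and
$\varepsilon_0/(k-1)^2$ to step $k\ge2$. Theorem~\ref{thm:decreasing} then
applies with $4\varepsilon_0$ in place of $\varepsilon_0$, but \eqref{eq:target}
itself can fail. Take $p=\Ber(20/21)$, $q_0=\Ber(4/5)$, $s=\Ber(5/6)$ and
$\cQ=\{q_0,s\}$, so that $q^*=s$. Selecting $s$ gives the slope
$g_1=(\ln5)/30<0.054$, and $h_0>0.049$. With $\varepsilon_0=g_1/2$, the estimated
slope may vanish in both of the first two steps. These steps satisfy
\eqref{eq:test} and \eqref{eq:decrease}, and $h_2=h_0$. For $C_1=C_2=0.01$, the
right side of \eqref{eq:target} at $t=2$ is less than $0.034$.

\end{document}
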